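# Local kernel renormalization with many patches: exact free energy, domain of validity and a sharp threshold for feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aiudi, Pacelli, Vezzani, Burioni and Rotondo proposed an effective action for Bayesian convolutional networks (CNNs) with one hidden layer, in which a matrix of order parameters renormalizes the kernel locally. Their derivation assumes a Gaussian equivalence and a bounded number of patches. We solve the model rigorously when the number $k$ of patches and the mask size $M$ diverge. We assume an odd sigmoidal activation, positive temperature, and Gaussian inputs with boundedly correlated or overlapping patches. With $N$ channels, the number of samples is $P\asymp\sqrt{NkM}$, subject to $k+M\log 2k\ll P\lesssim kM$. This includes the proportional limit and networks with far fewer channels than samples. First, for all labels of bounded mean square, we show that the free energy is given to leading order by the dual of the proposed action under one additional convex constraint. This yields a necessary and sufficient condition for local kernel renormalization to be correct. Second, for white inputs, disjoint patches, $M\ge\log^6(kM)$ and a one-filter teacher, we compute the limiting generalization error. For tanh and erf networks the action is exact at every load if the teacher is linear. For every nonlinear teacher it fails at large load, where the bias of the CNN tends to zero.

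## I. Introduction

A Bayesian CNN with infinitely many channels and no pooling is a Gaussian process, and its kernel is the same as that of a locally connected network (LCN) [2]. Any benefit of weight sharing must therefore come from the finite number of channels.

Kernel renormalization describes such effects when the width is proportional to the number of samples. For fully connected networks (FCNs) it multiplies the kernel by a scalar [3, 4]. For CNNs, the authors of Ref. [1] found a matrix $\bar Q$ with one entry for each pair of patches. Their calculation treats the response of a channel as a Gaussian vector. It also takes the stride proportional to the input dimension $N_0$, so that $\bar Q$ has finite size.

Later work has examined this picture from several sides. The renormalization is exact for linear CNNs [5], and it has been extended to deep networks as an approximation [6]. Rigorous results for nonlinear networks include large deviations of CNNs on a fixed training set [7], and the proportional limit of FCNs whose labels come from a matched random teacher [8]. Adaptive-kernel theories instead let the distribution of the hidden weights change [9, 10], possibly through the specialization of some units [11]. The sample complexity $N_0^{3/4}$ has been predicted heuristically for a CNN with many patches [12, 13]. Closest to our subject, Ref. [14] finds that scalar renormalization fails in FCNs at large load, because non-Gaussian tails allow a few units to condense. That analysis relies on sampling, an approximate closure and replicas.

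Two questions remain for CNNs: (i) when exactly is the action of Ref. [1] correct, and what replaces it otherwise? (ii) What does the network learn when it has many patches and comparatively few channels?

In this work we answer both for Gaussian inputs, odd sigmoidal activations and a diverging number of patches, in the scaling regime (A3) below. Theorem 1 gives the free energy for arbitrary labels of bounded mean square, without assuming Gaussian equivalence. Theorem 2 gives the learning curve for a convolutional teacher on white inputs. The proofs are in the appendices.

## Results

## II. The shallow convolutional network and its renormalized action

An input $x$ is cut into patches $x_1,\dots,x_k\in\mathbb R^M$. The network with $N$ channels computes
$$f(x)=\frac1{\sqrt{Nk}}\sum_{a=1}^N\sum_{i=1}^k v_i^a\,\sigma\!\left(\frac{w^a\cdot x_i}{\sqrt M}\right).$$
All weights have independent standard Gaussian priors, since the precisions $\lambda_0,\lambda_1$ of Ref. [1] can be absorbed in $\sigma$. We write $\pi$ for the prior of one filter. For training data $(x^\mu,y^\mu)_{\mu\le P}$ and temperature $T=1/\beta$, the free energy is
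$$F=-\log\mathbb E\exp\Big(-\frac\beta2\sum_\mu[y^\mu-f(x^\mu)]^2\Big).$$
Posterior averages are denoted by $\langle\cdot\rangle$.

Let $\Phi(w)$ be the $P\times k$ matrix with entries $\sigma(w\cdot x_i^\mu/\sqrt M)$, and set
$$K_w=\frac{\Phi(w)\Phi(w)^\top}k,\qquad \hat K=\frac1N\sum_aK_{w^a},\qquad \bar K=\mathbb E_\pi K_w .$$
Integrating out the readouts gives $e^{-F}=\mathbb E\,e^{-\mathcal E(\hat K)}$, where
$$\mathcal E(K)=\tfrac12\log\det(1+\beta K)+\tfrac12y^\top(T+K)^{-1}y .$$

The local kernels are $K^{ij}_{\mu\nu}=\mathbb E_\pi\Phi_{\mu i}\Phi_{\nu j}$. After eliminating $Q=\bar Q^{-1}-1$, the action of Ref. [1] predicts the free energy
$$F_{\rm LKR}=\min_{\bar Q\succ0}\Big\{\frac N2\operatorname{Tr}(\bar Q-1-\log\bar Q)+\mathcal E(K_{\bar Q})\Big\},\qquad K_{\bar Q}=\frac1k\sum_{ij}\bar Q_{ij}K^{ij}.\tag{1}$$

We let $P\to\infty$ under three assumptions.

* **(A1)** $T>0$ is fixed. The activation is odd, nondecreasing, bounded, nonzero and $C^2$, with $\sigma'$ and $\sigma''$ bounded.
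* **(A2)** The inputs are i.i.d. The vector $(x_1,\dots,x_k)$ is centered Gaussian, and its covariance has norm at most a constant $\kappa$. All patches have the same covariance $\Sigma\succeq\kappa^{-1}$, with $\operatorname{Tr}\Sigma=M$.
* **(A3)** $P^2\asymp NkM$, $\;P=O(kM)$, and $k+M\log 2k=o(P)$.

Assumption (A2) covers stationary Gaussian images of unit variance whose spectrum lies between two positive constants, provided each pixel belongs to boundedly many patches. Assumption (A3) contains the proportional limit $P\asymp N\asymp kM$ as soon as $k,M\to\infty$, however slowly. It also allows $N\ll P$, for example $N=k=M$ and $P\asymp M^{3/2}$.

## III. Exact free energy: local kernel renormalization under a sub-Gaussian constraint

For $\theta\in\mathbb R^P$, define the response of a channel and its covariance by
$$q_\theta(w)=\frac{\Phi(w)^\top\theta}{\sqrt{Nk}}\in\mathbb R^k,\qquad A(\theta)=\mathbb E_\pi\, q_\theta q_\theta^\top=\Big(\frac{\theta^\top K^{ij}\theta}{Nk}\Big)_{ij}.$$
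The vector $q_\theta$ is the one that Ref. [1] takes to be Gaussian. We measure its tails by the seminorm
$$\|\theta\|_{\rm sg}=\inf\big\{s\ge0:\ \mathbb E_\pi e^{u\cdot q_\theta}\le e^{s^2|u|^2/2}\ \text{ for all }u\in\mathbb R^k\big\}.$$
The dual action is
$$\mathcal D(\theta)=\theta\cdot y-\frac T2|\theta|^2+\frac N2\log\det\big(1-A(\theta)\big),$$
with value $-\infty$ unless $\|A(\theta)\|<1$. It is strongly concave. Let $\theta_{\rm L}$ be its maximizer, and let $\theta_*$ be its maximizer on the convex set $\{\|\theta\|_{\rm sg}\le1\}$. Finally put
$$F_0=\tfrac12\log\det(1+\beta\bar K),\qquad \hat\theta=(T+\hat K)^{-1}y .$$
Given the filters, $T\hat\theta$ is the mean training residual.

**Theorem 1.** *Assume (A1)–(A3) and fix $Y<\infty$. With probability tending to one over the inputs, uniformly over all labels with $|y|^2\le YP$,*
$$F=F_0+\max_{\|\theta\|_{\rm sg}\le1}\mathcal D(\theta)+o(P),\qquad F_{\rm LKR}=F_0+\max_\theta\mathcal D(\theta)+o(P),\tag{2}$$
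*and $\langle|\hat\theta-\theta_*|^2\rangle=o(P)$. Moreover, there are constants $c,C>0$ such that, with $\Delta=(\|\theta_{\rm L}\|_{\rm sg}-1)_+$,*
$$c\Delta^2-o(1)\le\frac{F_{\rm LKR}-F}P\le C\Delta+o(1).\tag{3}$$
*Hence the action (1) is correct to leading order if and only if $\|\theta_{\rm L}\|_{\rm sg}\le1+o(1)$.*

If $q_\theta$ were Gaussian, we would have $\|\theta\|_{\rm sg}^2=\|A(\theta)\|$, and the constraint would be redundant. In the nonlinear network, rare filters can make the sub-Gaussian constant larger than the standard deviation. The theorem says that this is the only way in which Gaussian equivalence fails. The labels may depend on the inputs in any manner.

## IV. A sharp threshold for nonlinear feature learning

Now take white inputs and disjoint patches, so that $x\sim\mathcal N(0,1_{N_0})$ and $N_0=kM$. Fix any unit vectors $u^*\in\mathbb R^k$ and $e^*\in\mathbb R^M$.

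Let $z$ be a standard Gaussian variable. Let $\mathcal H$ be the Hilbert space of odd functions with inner product $(\varphi,\chi)=\mathbb E\varphi(z)\chi(z)$. For $\varphi\in\mathcal H$ write
$$\varphi_1=\mathbb E\,z\varphi(z),\qquad f_\varphi(x)=\sum_iu_i^*\,\varphi(e^*\cdot x_i).$$
The labels are $y^\mu=f_h(x^\mu)$, for a fixed nonzero odd Lipschitz function $h$.

Suppose that $P/\sqrt{NN_0}\to\gamma\in(0,\infty)$ and $P/N_0\to\alpha_0\in[0,\infty)$. We call $\gamma$ the load. Put $b=\mathbb E\sigma'(z)$ and $b_*^2=\mathbb E\sigma(z)^2-b^2$. Let $\tau>0$ solve
$$\tau=T+b_*^2+\frac{b^2\tau}{\tau+\alpha_0b^2},\qquad\text{and set}\quad\tau'=\frac{\partial\tau}{\partial T}.$$
With $\sigma_{m,s}(t)=\mathbb E\sigma(mt+\sqrt s\,z)$, define
$$\|\varphi\|_\sigma=\sup_{m\ne0,\ s>0}\frac{|(\varphi,\sigma_{m,s})|}{\sqrt{I(m,s)}},\qquad I(m,s)=m^2+s-1-\log s,$$
$$\mathcal J(\varphi)=\frac{(\varphi,h)-\frac12\|\varphi\|^2}\tau+\frac{\alpha_0}{2\gamma^2}\log\Big(1-\frac{\gamma^2b^2\varphi_1^2}{\tau^2}\Big).$$
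The last term is omitted if $\alpha_0=0$. Let $\varphi_*$ maximize $\mathcal J$ under the constraint $\gamma\|\varphi\|_\sigma\le\tau$. Let $\varphi_{\rm L}$ maximize it under the weaker constraint $\gamma b|\varphi_1|\le\tau$.

**Theorem 2.** *In this setting assume (A1), (A3) and $M\ge(\log N_0)^6$. Then, in probability,*
$$\frac{F-F_0}P\to\mathcal J(\varphi_*),\qquad\frac{F_{\rm LKR}-F_0}P\to\mathcal J(\varphi_{\rm L}).\tag{4}$$
*Averaged over the training set and a fresh input $x$, the bias and the variance satisfy*
$$\mathbb E\big(f_h(x)-\langle f(x)\rangle\big)^2\to\tau'\|\varphi_*\|^2,\qquad \mathbb E\big[\langle f(x)^2\rangle-\langle f(x)\rangle^2\big]\to\tau-T.\tag{5}$$

**Corollary.** *In the setting of Theorem 2, at fixed $\alpha_0$:*

*(i) If $h$ is linear and $\sigma$ is concave on $[0,\infty)$, as tanh and erf are, the two limits in (4) agree for every $\gamma$.*

*(ii) If $h$ is not linear, they differ for all large $\gamma$. If $h_1=0$, they agree exactly when*
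$$\gamma\le\gamma_c=\tau/\|h\|_\sigma\in(0,\infty).$$
*In that case the limiting bias equals $\tau'\|h\|^2$ for $\gamma\le\gamma_c$ and is strictly smaller for $\gamma>\gamma_c$.*

*(iii) For every $h$, the limiting bias tends to zero as $\gamma\to\infty$.*

The failure in (ii) also occurs in the original regime of Ref. [1]. Take $h_1=0$, $\alpha_0>0$ and $\gamma>\gamma_c$. For every sufficiently large *fixed* $k$, eventually $F\le F_{\rm LKR}-cP$ with probability at least $0.99$. Otherwise a diagonal sequence with $k\to\infty$ would contradict (4).

Weight sharing and a finite number of channels are both needed to learn at this sample size.

**Proposition.** *For the same data, suppose that $\max_i(u_i^*)^2=O(1/k)$. Consider a one-hidden-layer Bayesian FCN or LCN of any width, or the CNN with infinitely many channels, under (A1). Then*
$$\mathbb E\big\langle(f_h(x)-f(x))^2\big\rangle\ge\|h\|^2-CP/N_0 .$$

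| Architecture | Limiting generalization error |
|---|---|
| FCN or LCN, any width | at least $\Vert h\Vert^2$ |
| CNN, infinitely many channels | at least $\Vert h\Vert^2$ |
| CNN, $N$ channels | $\Vert\varphi_*\Vert^2+\mathbb E\sigma(z)^2$ |

**Table I.** Summary for $P\simeq\gamma\sqrt{NN_0}\ll N_0$ and delocalized $u^*$. The value $\|h\|^2$ is the error of the zero predictor. The last entry becomes arbitrarily small if one takes first $\lambda_1$ and then $\gamma$ large. For $N=k=M$, the sample size is $\gamma N_0^{3/4}$, with the exponent predicted in Refs. [12, 13].

## V. Discussion

Under (A1)–(A3), the free energy of a shallow CNN reflects two mechanisms. The determinant in $\mathcal D$ is local kernel renormalization. For the teacher of Sec. IV it acts only on the linear part of the target. The sub-Gaussian constraint accounts for strongly aligned filters and lets the network learn the nonlinear part. It is a convolutional counterpart of the condensation described in Ref. [14], and with many patches it leads to a convex problem.

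Several cases are not settled here: (i) at fixed $k$ we show that the action can fail, but we do not compute the free energy; (ii) our proofs do not cover non-Gaussian inputs, masks of bounded size, ReLU activations or zero temperature; (iii) we treat one hidden layer at equilibrium, and say nothing about the time needed to sample the posterior.

## Appendix A: Gaussian equivalence for one channel and its limits

Constants $c,C$ do not depend on the sizes. Statements about the inputs hold with probability tending to one. We write $g(X)=(g(x^\mu))_\mu$. Assumption (A3) implies
$$k,M\to\infty,\qquad N=O(P),\qquad P=o(Nk),\qquad P=o(NM).\tag{6}$$

### 1. Uniform estimates on the data

Put $z_i=\Sigma^{-1/2}x_i$ and $\omega=\Sigma^{1/2}w/\sqrt M$, so that the preactivations are $\omega\cdot z_i$. Each $z_i$ is standard Gaussian, and their joint covariance has norm at most $p=\kappa^2$. For such vectors, Theorem 1 of Ref. [15] states that
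$$\mathbb E\prod_iG_i(z_i)\le\prod_i\big(\mathbb E\,G_i(z_i)^p\big)^{1/p}\qquad(G_i\ge0).\tag{7}$$
Take $G_i=e^{tg_i}$ with $g_i$ centered and sub-Gaussian. Expanding at $t=0$ gives
$$\mathbb E\Big(\sum_ig_i(z_i)\Big)^2\le p\sum_i\mathbb E\,g_i(z_i)^2.\tag{8}$$
Chernoff's bound based on (7), with a net of the sphere, gives
$$\sup_{|e|=1}\sum_{\mu,i}(e\cdot z_i^\mu)^2\le CPk.\tag{9}$$

Let $\mathcal C_R$ be the class of functions $\sum_iu_ig(z_i)$ with $|u|=1$, where $g(z)$ is one of
$$\sigma(\omega\cdot z),\qquad e\cdot z,\qquad\sigma'(\omega\cdot z)\,e\cdot z\qquad(|e|=1,\ |\omega|\le R).$$
Each such $g$ is odd. By (7), the class is uniformly sub-Gaussian.

**Lemma 1.** *For fixed $R$, $\;P^{-1}\phi(X)\cdot\phi'(X)-\mathbb E\phi\phi'\to0$ uniformly over $\phi,\phi'\in\mathcal C_R$. Also $\sup_{w\in\mathbb R^M}\|\Phi(w)\|^2\le CP$.*

*Proof.* Take $1/8$-nets for $u$ and $e$, and a $k^{-2}$-net for $\omega$. Their size is $e^{o(P)}$. Bernstein's inequality gives the first claim on the nets, and multilinearity extends it to all $u,e$.

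To move $\omega$, note that
$$|\sigma'(\omega\cdot z)-\sigma'(\omega'\cdot z)|\,|e\cdot z|\le Ck|(\omega-\omega')\cdot z|+C|e\cdot z|\,1_{|e\cdot z|>k}.$$
Sum the squares over $z=z_i^\mu$. If $|\omega-\omega'|\le k^{-2}$, the first term contributes $O(P/k)$ by (9). For the second, let $V_e=\sum_{\mu,i}(e\cdot z_i^\mu)^21_{|e\cdot z_i^\mu|>k}$. By (7),
$$\mathbb Ee^{V_e/4p}\le(1+Ce^{-k^2/4})^{Pk}=e^{o(P)},$$
so $V_e=o(P)$ throughout the net. Hence moving $\omega$ to the net changes $\phi(X)$ by $o(\sqrt P)$, first for $e$ in the net and then for all $e$ by linearity. It changes $\phi$ by $o(1)$ in $L^2$, by (8). For $g=\sigma(\omega\cdot z)$, (9) and (8) give the same conclusions directly.

For the second claim, $\sigma(\omega\cdot z)$ is a mixture, of total mass $\|\sigma\|_\infty$, of the functions $\operatorname{sgn}(e\cdot z)1_{|e\cdot z|>s}$. It suffices to bound the $P\times k$ matrices of these functions. If $s>k$, (9) leaves only $O(P/k)$ nonzero entries.

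Take $(e,s)$ in a $k^{-2}$-net with $s\le k$. Bernstein's inequality bounds the squared operator norm by $CP$ throughout the net. Chernoff's bound and (7) show that at most $CP$ entries have $\big||e\cdot z|-s\big|\le2/k$. On moving to a neighbor $(e',s')$, any other entry can change only if $|(e-e')\cdot z|>1/k$. By (9) there are $O(P/k)$ such entries. The change therefore has squared Frobenius norm $O(P)$. ∎

### 2. The response is almost linear on most filters

Fix $C_0$. The rest of this appendix holds uniformly over $|\theta|^2\le C_0P$. Write $q=q_\theta$ and $b=\mathbb E\sigma'(z)$ for a standard scalar Gaussian $z$. Let $B$ be the $k\times M$ matrix with rows $b\sum_\mu\theta_\mu x_i^\mu/\sqrt{NkM}$. Lemma 1 and (A3) give
$$\sup_w|q(w)|\le C\sqrt M,\qquad\|B\|\le C.\tag{10}$$

**Lemma 2.** *Fix a small $\epsilon>0$ and $R<\infty$.*

*(a) At most $C/\epsilon^2$ singular values of $B$ exceed $\epsilon$. There is a subspace $U\subset\mathbb R^k$ of dimension at most $C/\epsilon^2$ such that $\operatorname{dist}(q(w),U)\le\epsilon\sqrt M$ whenever $|\omega|\le R$.*

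*(b) There are an odd $\epsilon$-Lipschitz map $n:\mathbb R^M\to\mathbb R^k$ and a set $\mathcal G$ with $\pi(\mathcal G^c)\le e^{-c_\epsilon M}$, such that $q(w)=Bw+n(w)$ on $\mathcal G$.*

*Proof.* Fix $J$. Suppose that $\phi_j=\sum_iu_{ji}g_j(z_i)$, $j\le J$, are bounded linear combinations of at most two members of $\mathcal C_R$, and that $\theta\cdot\phi_j(X)\ge c\epsilon P$ for each $j$. Summing over $j$ and using Cauchy–Schwarz, Lemma 1 and (8), we get
$$\epsilon^2J^2\le C\sum_{j,l}(u_j\cdot u_l)\,\mathbb Eg_jg_l+o(1).\tag{11}$$

(a) If the $u_j$ are orthonormal, (11) forces $J\le C/\epsilon^2$. Apply this first to the left singular vectors of $B$ with singular value above $\epsilon$. Then apply it to a maximal orthonormal family for which there are filters with $|\omega_j|\le R$ and $u_j\cdot q(w_j)>\epsilon\sqrt M$. Let $U$ be the span of that family.

(b) Let $g_{\omega,e}(z)=[\sigma'(\omega\cdot z)-b]\,e\cdot z$. If $\omega,\omega'$ are orthonormal, then $\mathbb Eg_{\omega,e}g_{\omega',e'}=0$ for all $e,e'$. To see this, condition on $t=\omega\cdot z$ and $t'=\omega'\cdot z$. The conditional mean of $(e\cdot z)(e'\cdot z)$ is a combination of $1,t^2,t'^2,tt'$. Each term contributes zero, because $\sigma'-b$ is even and centered.

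Since $\sigma''$ is bounded, the correlation is $O(\delta)$ when $|\omega|$ and $|\omega'|$ are within $2\delta$ of one and $|\omega\cdot\omega'|\le2\delta$.

Call $\omega$ *bad* if $\big||\omega|-1\big|\le2\delta$ and the Jacobian of $(q-Bw)/\sqrt M$ with respect to $\omega$ has norm above $\epsilon/(4\sqrt\kappa)$. A bad point supplies a function $\phi=\sum_iu_ig_{\omega,e}(z_i)$ with $\theta\cdot\phi(X)\ge c\epsilon P$. For $J$ bad points whose pairwise overlaps are at most $2\delta$ in absolute value, (11) gives
$$\epsilon^2J^2\le C(J+\delta J^2)+o(1).$$
Choose $\delta$ to be a small multiple of $\epsilon^2$. Then a maximal such family has at most $C/\epsilon^2$ members. Let $V$ be its span, and put
$$\mathcal G=\big\{|\Pi_V\omega|\le\delta,\ \ \big||\Pi_{V^\perp}\omega|-1\big|\le\delta\big\}.$$

By maximality, $\mathcal G$ contains no bad point. Gaussian concentration gives the bound on $\pi(\mathcal G^c)$. The set $\mathcal G$ is the product of a ball and a spherical shell. Any two of its points are therefore joined inside it by a path of length at most four times their distance. So $q-Bw$ is $\epsilon$-Lipschitz in $w$ on $\mathcal G$. Extend it by Kirszbraun's theorem and take the odd part. This does not alter it on the symmetric set $\mathcal G$. ∎

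Put $\tilde q=Bw+n(w)$. By (10) and $|\tilde q|\le C|w|$, we have $\mathbb E|q-\tilde q|^2\to0$. The Gaussian Poincaré inequality gives $\operatorname{Cov}(n)\preceq\epsilon^2$. Since $\epsilon$ is arbitrary,
$$\|A-BB^\top\|\to0.\tag{12}$$

We also need small exponential tilts. There is $c'=c'(\epsilon)>0$ such that, for $|u|^2\le c'M$,
$$|\mathbb E\cosh(u\cdot q)-\mathbb E\cosh(u\cdot\tilde q)|\le C|u|^2\,\mathbb E\big[1_{\mathcal G^c}(\sqrt M+|w|)^2e^{C|u|(\sqrt M+|w|)}\big]=o(|u|^2).$$
Both vectors have symmetric laws, and $\tilde q$ is $(\|B\|+\epsilon)$-Lipschitz. Gaussian concentration then gives
$$\log\mathbb Ee^{u\cdot q}\le\tfrac12\big[(\|B\|+\epsilon)^2+o(1)\big]|u|^2\qquad(|u|^2\le c'M).\tag{13}$$
For larger $u$, (10) gives $u\cdot q\le C|u|^2$. By homogeneity,
$$\|\theta\|_{\rm sg}\le C|\theta|/\sqrt P\quad\text{for all }\theta.\tag{14}$$

### 3. The equivalence

Define
$$\Psi(\theta)=\log\mathbb E_\pi e^{|q|^2/2},\qquad\Psi_G(\theta)=-\tfrac12\log\det(1-A).$$
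The second expression is the first with $\Phi$ replaced by a Gaussian matrix of the same covariance. Both are convex and nonnegative.

**Lemma 3.** *Fix $\delta\in(0,1)$, put $r=1-\delta$, and fix a sequence $\eta\to0$.*

*(a) If $\|\theta\|_{\rm sg}\le1$, then $\Psi(r\theta)\le\Psi_G(\theta)+\delta$.*

*(b) If $\Psi(\theta)\le\eta M$, then $\|r\theta\|_{\rm sg}\le1$ and $\Psi_G(r\theta)\le\Psi(\theta)+\delta$.*

*Proof.* We first couple $|q|$ to the norm of a Gaussian vector. Apply Lemma 2(b) with $\epsilon^2$ in place of $\epsilon$. Choose $n'$ so that $(w,n')$ is centered Gaussian with the covariance of $(w,q-Bw)$. Then $g=Bw+n'$ has law $\mathcal N(0,A)$. We can realize $n'$ as a $2\epsilon^2$-Lipschitz linear function of $w$ and an independent standard Gaussian vector.

Let $\Pi$ project on the left singular vectors of $B$ with singular value above $\epsilon$. On $\mathcal G$,
$$\big||q|-|g|\big|\le\xi:=|\Pi n|+|\Pi n'|+\big||\Pi^\perp\tilde q|-|\Pi^\perp g|\big|.$$
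The four norms in $\xi$ are $C\epsilon$-Lipschitz. The first two have mean square at most $C\epsilon^4\operatorname{rank}\Pi\le C\epsilon^2$. The root mean squares of the last two differ by $o(1)$. By Gaussian concentration, $\mathbb Ee^{\xi^2/2\delta^2}\le2$ if $\epsilon$ is small enough in terms of $\delta$.

Use $(s+\xi)^2\le s^2/r+\xi^2/\delta$ on $\mathcal G$, and Hölder's inequality on both $\mathcal G$ and its complement. This gives
$$\mathbb Ee^{r^2|q|^2/2}\le2^\delta\,\mathbb Ee^{|g|^2/2}+e^{-c\delta M}\,\mathbb Ee^{r|q|^2/2},\tag{15}$$
and the same inequality with $q$ and $g$ exchanged. It remains to show in each case that the last term vanishes.

(a) Take $U$ from Lemma 2(a), with a new parameter $\epsilon'$. Average the sub-Gaussian bound over a Gaussian $u\in U$ of variance $r$. This gives $\mathbb Ee^{r|\Pi_Uq|^2/2}\le\delta^{-\dim U/2}$. By (10), the region $|\omega|>R$ contributes at most one to $\mathbb Ee^{r|q|^2/2}$ if $R$ is large. Thus
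$$\mathbb Ee^{r|q|^2/2}\le1+\delta^{-\dim U/2}e^{\epsilon'^2M/2}.$$
Choose $\epsilon'^2<c\delta$ and apply (15).

(b) Since $u\cdot q\le(|u|^2+|q|^2)/2$, for all $u$ we have
$$\log\mathbb Ee^{u\cdot q}\le|u|^2/2+\eta M.\tag{16}$$
Use the estimates leading to (13) with a new parameter $\epsilon'$. Take $u$ with $|u|^2=c'M$ along the top left singular vector of $B$. Shift $w$ by $t\geq0$ along the top right singular vector. Gibbs' variational principle gives
$$\log\mathbb Ee^{u\cdot\tilde q}\ge t|u|(\|B\|-\epsilon')-t^2/2 .$$
Optimizing over $t$ and comparing with (16) yields $\|B\|\le1+\epsilon'+o(1)$.

Now use (13) for $|u|^2\le c'M$ and (16) for larger $u$. We obtain $\|\theta\|_{\rm sg}\le1+2\epsilon'+o(1)$. As $\epsilon'$ is arbitrary, $\|r\theta\|_{\rm sg}\le1$ and $\|A\|\le1+o(1)$. Consequently
$$\log\mathbb Ee^{r|g|^2/2}\le C_\delta\operatorname{Tr}A\le2C_\delta\Psi(\theta)=o(M),$$
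where the second step is Jensen's inequality. Apply (15) with $q$ and $g$ exchanged. ∎

## Appendix B: Derivation of the exact free energy

### 1. Stability of the determinant

Let $\|\cdot\|_1$ be the trace norm. We claim that every law $\nu$ of the filters with $\mathrm{KL}(\nu\|\pi^{\otimes N})\le CP$ satisfies
$$\mathbb E_\nu\|\hat K-\bar K\|_1=o(P).\tag{17}$$

By (9), $\|K_w-K_{w'}\|_1\le CP|w-w'|/\sqrt M$. Talagrand's inequality [16] couples $\nu$ with the prior so that $\mathbb E\sum_a|w^a-w'^a|^2\le2\,\mathrm{KL}(\nu\|\pi^{\otimes N})$. The two empirical kernels thus differ on average by at most $CP\sqrt{P/(NM)}$ in trace norm.

Under the prior, Lemma 1 gives
$$\mathbb E\|\hat K-\bar K\|_F^2\le N^{-1}\,\mathbb E\big[\|K_w\|\operatorname{Tr}K_w\big]\le CP^2/(Nk).$$
Now (17) follows from $\|\cdot\|_1\le\sqrt P\,\|\cdot\|_F$ and (6).

The function $\log\det(1+\beta K)$ is $\beta$-Lipschitz in trace norm. Under any such $\nu$, the first term of $\mathcal E(\hat K)$ therefore has mean $F_0+o(P)$.

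### 2. The free energy of the network

Let $\theta_1$ maximize
$$\mathcal D_1(\theta)=\theta\cdot y-\tfrac T2|\theta|^2-N\Psi(\theta),$$
and let $\rho\propto e^{|q_{\theta_1}|^2/2}\pi$. Tilted single-unit laws of this kind appear in adaptive-kernel theories [9–11].

The vectors $\theta_1,\theta_*,\theta_{\rm L}$ give nonnegative values to their objectives, so their norms are at most $2\beta|y|$. Stationarity reads $y=(T+K_\rho)\theta_1$, where $K_\rho=\mathbb E_\rho K_w$. It follows that $N\Psi(\theta_1)$, $\theta_1^\top K_\rho\theta_1$ and $N\,\mathrm{KL}(\rho\|\pi)$ are all $O(P)$.

Completing the square gives
$$y^\top(T+\hat K)^{-1}y=2\theta_1\cdot y-T|\theta_1|^2-\sum_a|q_{\theta_1}(w^a)|^2+\mathcal R,$$
where $\mathcal R=(\hat\theta-\theta_1)^\top(T+\hat K)(\hat\theta-\theta_1)$. For $\nu$ as in (17), we obtain
$$\mathrm{KL}(\nu\|\pi^{\otimes N})+\mathbb E_\nu\mathcal E(\hat K)=F_0+\mathcal D_1(\theta_1)+\mathrm{KL}(\nu\|\rho^{\otimes N})+\tfrac12\mathbb E_\nu\mathcal R+o(P).\tag{18}$$
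The left side is at least $F$, with equality for the posterior. The posterior is an admissible $\nu$, because $0\le\mathcal E\le CP$.

For $\nu=\rho^{\otimes N}$, stationarity, independence and Lemma 1 give
$$\mathbb E\mathcal R\le\beta\,\mathbb E|(\hat K-K_\rho)\theta_1|^2\le\frac{CP}{Nk}\,\theta_1^\top K_\rho\theta_1=o(P).$$
Applying (18) to these two choices of $\nu$ shows that
$$F=F_0+\mathcal D_1(\theta_1)+o(P),\qquad\langle|\hat\theta-\theta_1|^2\rangle=o(P).$$

Since $\Psi(\theta_1)\le CP/N=o(M)$, Lemma 3(b) applies to $\theta_1$. Lemma 3(a) applies to $\theta_*$. Using $N=O(P)$, we get
$$\mathcal D(\theta_*)\ge\mathcal D(r\theta_1)\ge\mathcal D_1(\theta_1)-C\delta P,\qquad\mathcal D_1(r\theta_*)\ge\mathcal D(\theta_*)-C\delta P.$$
So the two maxima differ by at most $C\delta P$. Strong concavity of $\mathcal D_1$ also gives $|\theta_1-r\theta_*|^2\le C\delta P$. Letting $\delta\to0$ proves the claims of Theorem 1 about $F$ and $\hat\theta$.

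### 3. Comparison with the renormalized action

Write $d(\bar Q)=\operatorname{Tr}(\bar Q-1-\log\bar Q)$. Suppose that $d(\bar Q)\le CP/N=o(k)$. The inequality $|t-1|\le\epsilon+C_\epsilon(t-1-\log t)$ gives $\|\bar Q-1\|_1=o(k)$. Since $K_{\bar Q}=\mathbb E\,\Phi\bar Q\Phi^\top/k$, Lemma 1 yields
$$\|K_{\bar Q}-\bar K\|_1\le C(P/k)\|\bar Q-1\|_1=o(P).$$

We may therefore replace the determinant term in (1) by $F_0$, at a cost $o(P)$. Indeed, comparison with $\bar Q=1$ shows that the minimizers before and after the replacement satisfy $d(\bar Q)\le CP/N$.

For any $\theta$ with $\|A\|<1$, the remaining terms obey
$$\frac N2d(\bar Q)+\frac12y^\top(T+K_{\bar Q})^{-1}y\ \ge\ \theta\cdot y-\frac T2|\theta|^2+\frac N2\big[d(\bar Q)-\operatorname{Tr}\bar QA\big]\ \ge\ \mathcal D(\theta).$$
Both inequalities are equalities at $\theta=\theta_{\rm L}$ and $\bar Q=(1-A(\theta_{\rm L}))^{-1}$, because stationarity of $\mathcal D$ reads $y=(T+K_{\bar Q})\theta_{\rm L}$. This proves (2).

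By strong concavity and (14),
$$\mathcal D(\theta_{\rm L})-\mathcal D(\theta_*)\ge\tfrac T2|\theta_{\rm L}-\theta_*|^2\ge cP\Delta^2 .$$
Conversely, $\theta_{\rm L}/(1+\Delta)$ satisfies the constraint. By concavity its value is at least $\mathcal D(\theta_{\rm L})/(1+\Delta)$. This proves (3) and completes the proof of Theorem 1. ∎

## Appendix C: Derivation of the learning curve

### 1. The infinite-width kernel

Let $X_\parallel=(e^*\cdot x_i^\mu)_{\mu i}$, and let $X_\perp$ collect the other $k(M-1)$ coordinates of the inputs. Put
$$H=T+b_*^2+b^2X_\perp X_\perp^\top/N_0 .$$
This matrix is independent of $X_\parallel$, and its law is invariant under orthogonal conjugation. The Marchenko–Pastur theorem gives $P^{-1}\operatorname{Tr}H^{-1}\to1/\tau$ and $P^{-1}\operatorname{Tr}H^{-2}\to\tau'/\tau^2$.

We need a convolutional version of the kernel linearization of Ref. [17]:
$$\big\|T+\bar K-H-b^2X_\parallel X_\parallel^\top/N_0\big\|\to0.\tag{19}$$

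To prove it, let $\ell=\log N_0$ and $G^i_{\mu\nu}=x_i^\mu\cdot x_i^\nu/M$. With probability tending to one, all the events
$$\mathcal A_i=\Big\{\max_{\mu\nu}|G^i_{\mu\nu}-\delta_{\mu\nu}|\le C\sqrt{\ell/M},\ \ \|G^i\|\le CP/M\Big\}$$
occur. On $\mathcal A_i$, the Hermite expansion of the odd function $\sigma$ gives, for $\mu\ne\nu$,
$$K^{ii}_{\mu\nu}=b_\mu b_\nu G^i_{\mu\nu}+O\big((\ell/M)^{3/2}\big),\qquad b_\mu=\mathbb E\sigma'\big(\sqrt{G^i_{\mu\mu}}\,z\big)=b+O\big(\sqrt{\ell/M}\big).$$
The diagonal of $K^{ii}-b^2G^i-b_*^2$ is $O(\sqrt{\ell/M})$ there.

Let $R^i$ be the off-diagonal part of this matrix, multiplied by $1_{\mathcal A_i}$. Its entries are $O(\ell/M)$, and $\|R^i\|\le CP(\ell/M)^{3/2}$. The symmetries $x_i^\mu\mapsto-x_i^\mu$ show that $\mathbb ER^i=0$ and that $\mathbb E(R^i)^2$ is diagonal. Hence $\|\mathbb E(R^i)^2\|\le CP\ell^2/M^2$. The $R^i$ are independent, so the matrix Bernstein inequality [18] gives
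$$\mathbb E\Big\|\frac1k\sum_iR^i\Big\|\le C\sqrt{\frac{P\ell^3}{kM^2}}+C\frac{P\ell^{5/2}}{kM^{3/2}}\to0 .$$
This proves (19). In particular $\|\bar K\|=O(1)$.

Put $\zeta(t)=-t-\log(1-t)$, which is nonnegative and increasing on $[0,1)$. Since $N\operatorname{Tr}A=\theta^\top\bar K\theta$, (19) gives, uniformly for $|\theta|^2=O(P)$,
$$\mathcal D(\theta)=\theta\cdot y-\tfrac12\theta^\top H\theta-\tfrac N2|Be^*|^2-\tfrac N2\operatorname{Tr}\zeta(A)+o(P).\tag{20}$$

### 2. Trial vectors

For $\varphi\in\mathcal H$, set $\theta^\varphi=H^{-1}f_\varphi(X)$. We claim that
$$P^{-1}\theta^\varphi\cdot\phi(X)-\tau^{-1}\,\mathbb Ef_\varphi\phi\to0,\tag{21}$$
uniformly over the first two types of functions in $\mathcal C_R$, and also for each fixed $\phi=f_\chi$.

Since $\mathbb Ef_\varphi^2=\|\varphi\|^2$, approximation reduces the claim to bounded $\varphi$ and $\chi$. Lemma 1 then remains true with $f_\varphi$ and $f_\chi$ added to the class.

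Fix $\phi$ in the nets of Lemma 1. It depends on each patch only through the directions $e^*$ and $e'$, for some unit $e'\perp e^*$. Put $Z=(e'\cdot x_i^\mu)_{\mu i}$ and $H_0=H-b^2ZZ^\top/N_0$. The matrix $H_0$ is orthogonally invariant and independent of $(X_\parallel,Z)$. By interlacing, $|\operatorname{Tr}H_0^{-1}-\operatorname{Tr}H^{-1}|\le\beta k$.

For vectors $a,a'$ determined by $(X_\parallel,Z)$, concentration on the sphere gives
$$\big|a^\top H_0^{-1}a'-P^{-1}\operatorname{Tr}H_0^{-1}\;a\cdot a'\big|\le\epsilon|a||a'|,$$
except with probability $Ce^{-c\epsilon^2P}$. A union bound and Lemma 1 give (21) on the nets, with $H_0$ in place of $H$. Applied to $a'=Zu$, they also give $|Z^\top H_0^{-1}f_\varphi(X)|=o(P)$, because $f_\varphi$ is uncorrelated with $e'\cdot x_i$.

Since $\|Z\|=O(\sqrt P)$, the resolvent identity yields
$$|(H^{-1}-H_0^{-1})f_\varphi(X)|=o(P^{3/2}/N_0)=o(\sqrt P).$$
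Extending from the nets as in Lemma 1 proves (21).

Write $m=w\cdot e^*/\sqrt M$ and $s=|w|^2/M-m^2$. For $\theta=\theta^\varphi$, (21) says that
$$\frac{q(w)}{\sqrt M}=\frac\gamma\tau(\varphi,\sigma_{m,s})\,u^*+o(1),\qquad B=\frac{\gamma b\varphi_1}\tau\,u^*e^{*\top}+o(1).\tag{22}$$
The first relation is uniform over $|\omega|\le R$, and the second holds in operator norm.

Suppose that $a_\varphi:=(\gamma b\varphi_1/\tau)^2<1$. By (12), one eigenvalue of $A$ tends to $a_\varphi$, and the others tend uniformly to zero. Also $N\operatorname{Tr}A=O(P)$ and $N/P\to\alpha_0/\gamma^2$. Hence (20) and (21) give
$$\mathcal D(\theta^\varphi)/P\to\mathcal J(\varphi).\tag{23}$$

Suppose further that $\gamma\|\varphi\|_\sigma<\tau$. Then, for some $\epsilon>0$,
$$|q(w)|^2\le(1-\epsilon)MI(m,s)+o(M)\quad\text{for all }w.$$
This follows from (22) inside a large ball and from (10) outside it. Under $\pi$, the variables $\sqrt Mm\sim\mathcal N(0,1)$ and $Ms\sim\chi^2_{M-1}$ are independent. Laplace's method then shows that $\mathbb Ee^{(1-\epsilon)MI/2}$ stays bounded. Thus $\Psi(\theta^\varphi)=o(M)$. Applying Lemma 3(b) with $\varphi=\sqrt r\,\varphi_*$, we conclude that $\|\theta^{r\varphi_*}\|_{\rm sg}\le1$ for each fixed $r<1$.

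By concavity, $\mathcal J(r\varphi)\ge r\mathcal J(\varphi)$. Applying (23) to $r\varphi_*$ and $r\varphi_{\rm L}$, and letting $r\to1$, gives the lower bounds in (4).

### 3. The matching upper bound

Take a countable dense rational subspace of $\mathcal H$ that contains $h$, the identity function, and all $\sigma_{m,s}$ with rational parameters. Every subsequence has a further one along which the countably many limits needed below hold almost surely. Fix such a realization, and let $\theta$ be $\theta_*$ or $\theta_{\rm L}$.

Since $|f_\chi(X)|^2/P\to\|\chi\|^2$, a diagonal argument and Riesz's theorem give, along a further subsequence, a function $\varphi\in\mathcal H$ such that
$$\tau\,\theta\cdot f_\chi(X)/P\to(\varphi,\chi)$$
for all $\chi$ in the subspace. In particular $u^{*\top}Be^*\to\gamma b\varphi_1/\tau$. By (12), both $|Be^*|^2$ and $\|A\|$ are at least $a_\varphi-o(1)$. So $a_\varphi\le1$.

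For each $\chi$,
$$\theta^\top H\theta\ge2\,\theta\cdot f_\chi(X)-f_\chi(X)^\top H^{-1}f_\chi(X).$$
Taking limits and optimizing over $\chi$ gives $\liminf\theta^\top H\theta/P\ge\|\varphi\|^2/\tau$. Therefore (20) yields $\limsup\mathcal D(\theta)/P\le\mathcal J(\varphi)$.

For $\theta=\theta_*$ we must also check the constraint on $\varphi$. Let $\nu=\mathcal N(m\sqrt Me^*,s1_M)$, whose relative entropy with respect to $\pi$ is $MI(m,s)/2$. The sub-Gaussian bound and Gibbs' principle imply
$$|\mathbb E_\nu\,u^*\cdot q|\le\sqrt{MI(m,s)} .$$
The function $\sum_iu_i^*\,\mathbb E_\nu\sigma(w\cdot x_i/\sqrt M)$ differs from $f_{\sigma_{m,s}}$ by $O(M^{-1/2})$ in $L^2$, since the terms of the difference are independent and odd. Passing to the limit gives $\gamma|(\varphi,\sigma_{m,s})|\le\tau\sqrt{I(m,s)}$. By continuity in $(m,s)$, $\gamma\|\varphi\|_\sigma\le\tau$. This proves (4).

The vectors $\theta^{r\varphi_*}$ are admissible and nearly optimal as $r\to1$. Strong concavity and Theorem 1 now give, in probability,
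$$\langle|\hat\theta-\theta^{\varphi_*}|^2\rangle/P\to0.\tag{24}$$

### 4. Bias and variance

We train on the first $P-1$ samples and test on the last one, which does not affect the limits. Let $\nu$ and $\nu'$ be the posteriors of the filter matrix $W$ with and without the last sample.

Given $W$ and the first $P-1$ samples, $f(x^P)$ is Gaussian. Call its mean $m_W(x^P)$ and its variance $s_W\le\|\sigma\|_\infty^2$. With $\hat G=(T+\hat K)^{-1}$, Schur's formula gives
$$T+s_W=1/\hat G_{PP},\qquad r_W:=y^P-m_W(x^P)=\hat\theta_P/\hat G_{PP}.$$

By (17) and (19), $\|\hat G-H^{-1}\|_1=o(P)$ in probability under $\nu$. Orthogonal invariance gives $(H^{-1})_{PP}\to1/\tau$. With (24) and the exchangeability of the samples, we obtain
$$s_W\to\tau-T,\qquad r_W-\tau\theta_P^{\varphi_*}\to0,\tag{25}$$
in probability under the joint law of the data and $W\sim\nu$. We must transfer this to $\nu'$ and upgrade it to convergence in $L^2$.

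The conditional mean $\bar v$ of the readouts satisfies $|\bar v|^2\le\beta|y'|^2$, where $y'$ collects the first $P-1$ labels. So $x\mapsto m_W(x)$ is odd and Lipschitz, with squared constant at most $C\|W\|^2|y'|^2/(NN_0)$. The density of $\nu'$ with respect to the prior is at most $e^{C(P+|y'|^2)}$. The Gaussian tail bound for $\|W\|$ then gives $\mathbb E_{\nu'}\|W\|^4\le C(P+|y'|^2)^2$.

Under $\nu'$ the input $x^P$ is independent of $m_W$, and the labels are sub-Gaussian. Gaussian concentration and $NN_0\asymp P^2$ yield
$$\mathbb E\,\mathbb E_{\nu'}r_W^4\le C.\tag{26}$$

The density $d\nu/d\nu'$ is proportional to
$$L_W=\sqrt{\frac T{T+s_W}}\;\exp\Big(-\frac{r_W^2}{2(T+s_W)}\Big)\le1,$$
so it is at least $L_W$. By (26), $L_W$ is bounded away from zero in probability under $\nu'$. Thus (25) also holds with $W\sim\nu'$.

The variables $(\theta_P^\varphi)^2$ are uniformly integrable. Indeed, by orthogonal invariance, $\theta^\varphi$ is a bounded multiple of $f_\varphi(X)$ plus a uniformly oriented orthogonal vector of length at most $\beta|f_\varphi(X)|$. This bounds the fourth moment of $\theta_P^\varphi$ when $\varphi$ is bounded. The general case follows from $\mathbb E(\theta_P^\varphi-\theta_P^\chi)^2\le\beta^2\|\varphi-\chi\|^2$.

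Therefore (25) holds in $L^2$ under $\nu'$. The variable $\theta_P^{\varphi_*}$ does not depend on $W$, so the posterior variance of $m_W(x^P)$ has vanishing mean. The predictive variance thus tends to $\tau-T$. The bias has the same limit as
$$\tau^2\,\mathbb E(\theta_P^{\varphi_*})^2=\tau^2\|\varphi_*\|^2\,\mathbb E\operatorname{Tr}H^{-2}/P\to\tau'\|\varphi_*\|^2 .$$
This completes the proof of Theorem 2. ∎

### 5. Proof of the Corollary

We have $b|\varphi_1|\le\|\varphi\|_\sigma\le\|\sigma'\|_\infty\|\varphi\|$. The lower bound comes from $m\to0$ at $s=1$. The upper bound comes from $|\sigma_{m,s}(t)|\le\|\sigma'\|_\infty|mt|$. By strict concavity, the limits in (4) agree if and only if $\gamma\|\varphi_{\rm L}\|_\sigma\le\tau$.

The functions $\sigma_{m,s}$ span a dense subspace of $\mathcal H$. Suppose that $\varphi$ is orthogonal to all of them. Differentiating $2j+1$ times at $m=0$ and using the heat equation gives
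$$\mathbb E[z^{2j+1}\varphi(z)]\;\partial_s^j\,b(s)=0,\qquad b(s):=\mathbb E\sigma'(\sqrt s\,z).$$
The function $b(s)$ is positive and tends to zero at infinity, so it is not a polynomial. Hence $\varphi$ is orthogonal to all odd polynomials, and $\varphi=0$. In particular $\|\cdot\|_\sigma$ is a norm.

(i) Put $v=m^2+s$. Integration by parts gives $(\mathrm{id},\sigma_{m,s})=m\,b(v)$. If $v\ge1$, concavity gives $b(v)\le b$, so $m^2b(v)^2\le b^2I$. If $v\le1$, note that $\sqrt v\,b(v)$ is increasing, because $\sigma'\ge0$. Then
$$m^2b(v)^2\le b^2m^2/v\le b^2\big[v-1-\log v-\log(1-m^2/v)\big]=b^2I .$$
Thus $\|\mathrm{id}\|_\sigma=b$. Since $\varphi_{\rm L}$ is linear, it satisfies the stronger constraint.

(ii) Let $\tilde h=h-h_1\mathrm{id}\neq0$. The form of $\mathcal J$ shows that $\varphi_{\rm L}=\tilde h+t\,\mathrm{id}$, with $\gamma b|t|\le\tau$. Hence
$$\gamma\|\varphi_{\rm L}\|_\sigma\ge\gamma\|\tilde h\|_\sigma-\tau\|\mathrm{id}\|_\sigma/b,$$
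which exceeds $\tau$ for large $\gamma$. If $h_1=0$, then $\varphi_{\rm L}=h$, which gives the threshold $\gamma_c$.

The derivative of $\mathcal J(t\varphi_*)$ at $t=1$ is nonnegative. This implies $\|\varphi_*\|^2\le(\varphi_*,h)$, and so
$$\|\varphi_*\|^2+\|h-\varphi_*\|^2\le\|h\|^2 .$$
Above the threshold $\varphi_*\ne h$, so the bias is strictly smaller.

(iii) As $\gamma\to\infty$, $\varphi_*$ stays bounded in $\mathcal H$ and $\|\varphi_*\|_\sigma\to0$. By density, $\varphi_*\to0$ weakly. Therefore $\|\varphi_*\|^2\le(\varphi_*,h)\to0$. ∎

## Appendix D: Lower bound for FCNs, LCNs and infinite-channel CNNs

We combine the equivariance idea of Refs. [19] with a comparison between posterior and prior, as in Ref. [13].

In all three models, the prior law of $f$ is invariant under independent rotations of the patches. Let $\hat f=f/\|f\|_{L^2}$, with $\hat f=0$ if $f=0$, and set $O=\mathbb E_x\hat f(x)f_h(x)$. By invariance, the prior law of $O$ is unchanged if $e^*$ is replaced in patch $i$ by independent uniform unit vectors $e_i$.

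Put $f_i=\mathbb E[\hat f\,|\,x_i]-\mathbb E\hat f$, so that $\sum_i\|f_i\|_{L^2}^2\le1$. The contribution of patch $i$ to $O$ is $u_i^*\,\mathbb E_x[f_i\,h(e_i\cdot x_i)]$. It is odd in $e_i$ and Lipschitz with constant $C|u_i^*|\,\|f_i\|_{L^2}$. Concentration on the sphere and $(u_i^*)^2\le C/k$ give $\mathbb E_{\rm prior}e^{cN_0O^2}\le2$.

By Jensen's inequality, the free energy of each model is at most $C(P+|y|^2)$. The posterior density with respect to the prior is therefore at most $e^{C(P+|y|^2)}$. A second use of Jensen's inequality gives
$$\langle O^2\rangle\le C(P+|y|^2)/N_0 .$$
Finally, $\|f-f_h\|_{L^2}^2\ge\|h\|^2-O^2$. Averaging over the posterior and the data proves the Proposition. ∎
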